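\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Obtaining the Restricted Isometry Property from Few Random Bits by Counting Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix has the restricted isometry property if it nearly preserves the length of every $k$-sparse vector in $\R^N$.
Rao proved that such a matrix with $O(k\log(N/k))$ rows can be sampled from $O(k\log(k)\log(N/k))$ random bits.
We give a short, elementary proof in which one count of closed walks replaces both the Hanson-Wright inequality and the net argument.
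\end{abstract}

\section{Introduction}

Call a vector $k$-sparse if at most $k$ of its coordinates are nonzero.
The $(k,\eta)$-restricted isometry property (RIP) of Cand\`es and Tao~\cite{CT05} asks of a matrix $\Phi\in\R^{Q\times N}$ that
\[
\left|\,\|\Phi x\|_2^2-\|x\|_2^2\,\right|\leq \eta\|x\|_2^2
\qquad\text{for all $k$-sparse $x\in\R^N$.}
\]
It is a standard sufficient condition for sparse recovery in compressed sensing.

For fixed $\eta$, the least possible number of rows has order $k\log(N/k)$.
The lower bound can be found in~\cite{FPRU10}, and a matrix of independent signs matches it~\cite{BDDW08}.
Deterministic constructions remain far from this.
The first with fewer than $k^2$ rows is due to Bourgain, Dilworth, Ford, Konyagin, and Kutzarova~\cite{BDFKK11}, and K\"ummerle and Mixon~\cite{KM26} recently found a family with $Q=k^{3/2+o(1)}$ and $Q=o(N)$.

An intermediate goal is to keep the optimal number of rows while spending little randomness.
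The work of Kane and Nelson~\cite{KN10} does so with $O(k\log(N/k)\log(k\log(N/k)))$ bits.
Bandeira, Fickus, Mixon, and Moreira~\cite{BFMM16} showed that signs with small bias give RIP matrices, at the price of extra logarithmic factors in $Q$.
Rao~\cite{Rao23} showed that such signs in fact give the optimal $Q$.

This note gives a simpler proof of Rao's theorem, which we now state.
We assume $2\leq k\leq N/2$ and $0<\eta<1$ throughout.
(A single row of ones handles $k=1$, and the identity matrix handles $k>N/2$.)

\begin{theorem}\label{thm:main}
For some $Q=O(k\log(N/k)\eta^{-2})$, an algorithm running in time polynomial in $N$ and $1/\eta$ outputs a $Q\times N$ matrix that is $(k,\eta)$-RIP with probability at least $1-2(eN/k)^{-k}$.
It uses $O(k\log(k/\eta)\log(N/k))$ random bits, which is $O(k\log(k)\log(N/k))$ when $\eta$ is fixed or $\eta\geq 1/k$.
\end{theorem}

Rao's proof works with one sparse vector at a time.
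It extends the Hanson-Wright inequality~\cite{HW71} to biased signs, deduces a Johnson-Lindenstrauss estimate, and reaches all sparse vectors through the net argument of~\cite{BDDW08}.
We use the same kind of matrix, but none of these steps.
Instead, we expand the trace of the $\ell$th power of each $k\times k$ Gram matrix, with its diagonal removed, as a sum over closed walks.
The union bound over supports already forces $\ell\approx k\log(N/k)$, and such a large exponent makes the counting easy.
Each walk that matters lives on at most $\ell$ vertices, and we can afford to lose a factor of $2^{O(\ell)}$, so a single injection suffices.
The only probabilistic tools are Markov's inequality and the union bound.

The trace method is classical.
It was proposed as a way to establish RIP by Bandeira, Fickus, Mixon, and Wong~\cite{BFMW13}, and was applied to signs with limited independence by Lovett and Sodin~\cite{LS08}.
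Both papers bound their traces by quoting estimates for the singular values of Gaussian matrices, and those estimates also imply the walk count that we need, up to the constant.
Our direct count is an encoding in the tradition of F\"uredi and Koml\'os~\cite{FK81}.
Its opening and closing steps, and the balance between them, come from the marked and unmarked steps of Sinai and Soshnikov~\cite{SS98}.

The number of bits is stated in~\cite{Rao23} without reference to $\eta$, whose role is mostly set aside there.
When $\eta$ is tracked, that argument gives the same factor $\log(k/\eta)$ as Theorem~\ref{thm:main}.\footnote{The bias is printed there as $\eps=(k^2\ell/Q)^{-\ell/2}$, where $Q/\ell=\Theta(\eta^{-2})$. It is used in the inequality $\eps(k\sqrt{Q})^{\ell}\leq\ell^{\ell/2}$, which calls for $\eps=(k^2Q/\ell)^{-\ell/2}$. For fixed $\eta$ the two values give seed lengths of the same order.}
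So that the strongest reading of the statement is covered too, we prove the following supplement in Section~\ref{sec:eta}.
It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:eta}
Theorem~\ref{thm:main} holds with $O(k\log(k)\log(N/k))$ random bits for all $\eta$, with absolute implied constants.
\end{theorem}

\section{Preliminaries}

Logarithms are in base $2$.
We write $\|H\|_2$ for the operator norm of a matrix $H$, and $H_S$ for its principal submatrix indexed by a set $S$.
Thus $\Phi$ is $(k,\eta)$-RIP exactly when $\|(\Phi^T\Phi-I)_S\|_2\leq\eta$ for all $S\subseteq[N]$ of size $k$.

We fix the even integer $\ell=2\lceil k\log(eN/k)\rceil=O(k\log(N/k))$, which satisfies
\[
k\leq \ell/2\qquad\text{and}\qquad N\leq\binom{N}{k}\leq (eN/k)^k\leq 2^{\ell/2}.
\]
Since $\ell$ is even, $\|H\|_2^{\ell}\leq\tr(H^{\ell})$ for every symmetric $H$.

Our signs will come from the small-bias distributions of Naor and Naor~\cite{NN93}.

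\begin{definition}
A random vector $z\in\{-1,1\}^n$ is $\eps$-biased if $\left|\E\prod_{i\in y}z_i\right|\leq\eps$ for every nonempty $y\subseteq[n]$.
\end{definition}

For $0<\eps<1$, such a vector can be sampled from $2m$ random bits, where $m=\lceil\log(n/\eps)\rceil$, in time polynomial in $n$ and $m$~\cite{AGHP92}.
To recall how, pick a uniform $u\in\F_{2^m}$ and an independent uniform linear map $\lambda\colon\F_{2^m}\to\F_2$, and set $z_i=(-1)^{\lambda(u^i)}$.
Then $\E\prod_{i\in y}z_i$ is the probability that $u$ is a root of $\sum_{i\in y}X^i$, which is at most $n/2^m$.

\section{Proof of the Main Theorem}\label{sec:main}

A closed walk of length $2\ell$ in a graph is a sequence of vertices $v_0,v_1,\ldots,v_{2\ell}=v_0$ in which consecutive vertices are adjacent.
It is \emph{even} if it uses every edge an even number of times, counting both directions together.
We first count even walks.

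\begin{lemma}\label{lem:walks}
A simple graph on $n$ vertices has at most $4^n(32\ell)^{\ell}$ even closed walks of length $2\ell$.
\end{lemma}

\begin{proof}
Fix the starting vertex and, for each vertex $v$, the number $d_v$ of steps that enter $v$.
Since $\sum_v d_v=2\ell$, there are at most $n2^{n+2\ell}\leq 4^{n+\ell}$ ways to do this.
We show that at most $(8\ell)^{\ell}$ even walks share these data.

Call a step \emph{opening} if it is the first, third, fifth, \ldots\ use of its edge, and \emph{closing} otherwise.
Of the $2d_v$ steps that touch $v$, exactly $d_v$ enter $v$ and exactly $d_v$ are closing.
Removing the steps with both properties from each count shows that there are as many opening steps into $v$ as closing steps out of $v$.
Also, the walk uses at most $d_v$ distinct edges at $v$.
Number these $1,2,\ldots$ in order of first use.

Now write down one symbol for each step.
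For a closing step, write $*$.
For the $j$th opening step into $v$, write $(v,i)$, where $i$ is the number at $v$ of the edge taken by the $j$th closing step out of $v$.

The walk can be retraced from this word.
On reading $(v,i)$, move to $v$.
On reading $*$ at the vertex $v$ for the $j$th time, look up the $j$th symbol of the form $(v,i)$ and leave along edge number $i$.
This edge has been used before, so we know which one it is.

The word consists of $\ell$ stars and $\ell$ pairs, and there are only $\sum_v d_v=2\ell$ pairs $(v,i)$ with $1\leq i\leq d_v$.
Hence there are at most $\binom{2\ell}{\ell}(2\ell)^{\ell}\leq(8\ell)^{\ell}$ words.
\end{proof}

The theorem follows by expanding a trace.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=\lceil 600^2\ell/\eta^2\rceil$ and $\eps=(\eta/(2k))^{\ell}$.
Fill a $Q\times N$ matrix $Z$ with the entries of an $\eps$-biased vector, and output $\Phi=Z/\sqrt{Q}$.
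This takes $2\lceil\log(QN/\eps)\rceil=O(\ell\log(k/\eta))$ random bits.

Let $H=Z^TZ-QI$, and fix a set $S$ of $k$ columns.
The diagonal of $H$ is zero, so
\begin{equation}\label{eq:trace}
\tr(H_S^{\ell})=\sum\ \prod_{i=1}^{\ell}Z_{r_i,a_i}Z_{r_i,a_{i+1}},
\end{equation}
where the sum is over rows $r_i\in[Q]$ and columns $a_i\in S$ with $a_{\ell+1}=a_1$ and $a_i\neq a_{i+1}$ for all $i$.
View each term as the closed walk $a_1,r_1,a_2,\ldots,r_{\ell},a_1$ in the complete bipartite graph between $S$ and $[Q]$.
The term of an even walk equals $1$.
Any other term reduces to a nonempty product of distinct entries of $Z$, so these terms have total expectation at most $\eps(kQ)^{\ell}=(\eta Q/2)^{\ell}$.

If the row $r_i$ is visited only once, then the edge between $r_i$ and $a_i$ is used only once, because $a_i\neq a_{i+1}$.
An even walk in Eq.~\eqref{eq:trace} therefore stays within some set of $\ell/2$ rows.
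Applying Lemma~\ref{lem:walks} to each such set, with $n=k+\ell/2\leq\ell$, bounds the number of these walks by
\[
\binom{Q}{\ell/2}(128\ell)^{\ell}
\leq\left(\frac{2eQ}{\ell}\right)^{\ell/2}(128\ell)^{\ell}
\leq\left(300\sqrt{\ell Q}\right)^{\ell}
\leq(\eta Q/2)^{\ell}.
\]
Thus $\E\|H_S\|_2^{\ell}\leq\E\tr(H_S^{\ell})\leq 2(\eta Q/2)^{\ell}$, and Markov's inequality gives $\Pr[\|H_S\|_2>\eta Q]\leq 2^{1-\ell}$.
There are at most $2^{\ell/2}$ sets $S$, so $\Phi$ fails to be $(k,\eta)$-RIP with probability at most $2^{1-\ell/2}\leq 2(eN/k)^{-k}$.
\end{proof}

\section{Removing the Dependence on $\eta$}\label{sec:eta}

To prove Theorem~\ref{thm:eta} we may assume that $\eta<1/k$.
We will draw only $T=k^2\ell$ rows of biased signs, and reuse each of them $D=\lceil(8000/(k\eta))^2\rceil$ times under a fixed pattern of sign changes.
The pattern only has to control pairs of columns.
It can therefore be found by the method of conditional expectations, as in Porat and Rothschild's construction of codes~\cite{PR11}.

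\begin{lemma}\label{lem:pattern}
In deterministic time polynomial in $N$ and $D$, one can find $A_1,\ldots,A_T\in\{-1,1\}^{D\times N}$ such that the numbers $w_r(a,b)=(A_r^TA_r)_{a,b}/(k\sqrt{D})$ satisfy, for all $a\neq b$,
\[
\sum_{r:\,|w_r(a,b)|\leq 1}w_r(a,b)^2\;+\;k\sum_{r:\,|w_r(a,b)|>1}|w_r(a,b)|\;\leq\;49\ell.
\]
\end{lemma}

\begin{proof}
Let $f(w)=1+w^22^{\lceil k|w|\rceil}$.
Then $f(w)\geq 2^{w^2}$ for $|w|\leq1$, and $f(w)\geq 2^{k|w|}$ for $|w|>1$.
So it suffices to make $P=\sum_{a\neq b}\prod_r f(w_r(a,b))$ at most $2^{49\ell}$.

Suppose first that all entries are independent uniform signs.
Then $g=kw_r(a,b)$ is a sum of $D$ independent signs divided by $\sqrt{D}$, so
\[
\E\left[g^22^{\lceil|g|\rceil}\right]\leq 2\,\E e^{2|g|}\leq 4\cosh(2/\sqrt{D})^D\leq 4e^2\leq 30.
\]
Hence $\E P\leq N^2(1+30/k^2)^T\leq 2^{\ell}e^{30\ell}\leq 2^{49\ell}$.
Now fix the entries one at a time without increasing the conditional expectation of $P$.
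This expectation can be computed exactly in polynomial time: the matrices $A_r$ remain independent, each $(A_r^TA_r)_{a,b}$ is a known integer plus a sum of independent signs, and the values of $f$ involved are rationals of polynomial length.
\end{proof}

The walks now carry weights.
We reduce to Lemma~\ref{lem:walks} by the comparison argument of Bandeira and van Handel~\cite{BvH16}.

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
Let $Z\in\{-1,1\}^{T\times N}$ be $\eps$-biased with $\eps=k^{-3\ell}$, which takes $O(\ell\log(k))$ random bits.
Let $Q=TD=O(\ell/\eta^2)$.
To form $\Phi$, multiply column $a$ of $A_r$ by $Z_{r,a}/\sqrt{Q}$ for all $r$ and $a$, and stack the $T$ resulting blocks.
Then $\Phi^T\Phi-I=H/(k\ell\sqrt{D})$, where $H$ has zero diagonal and
\[
H_{a,b}=\sum_{r=1}^{T}w_r(a,b)Z_{r,a}Z_{r,b}\qquad(a\neq b).
\]
By the choice of $D$, it suffices that $\|H_S\|_2\leq 8000\ell$ for every $S$ of size $k$.

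Define $w'_r(a,b)$ to be $w_r(a,b)$ if $|w_r(a,b)|\leq 1$ and $0$ otherwise, and define $M$ like $H$ with $w'$ in place of $w$.
By Lemma~\ref{lem:pattern}, the entries of $H-M$ have absolute value at most $49\ell/k$, so $\|H_S\|_2\leq\|M_S\|_2+49\ell$.
Expand $\tr(M_S^{\ell})$ as in Eq.~\eqref{eq:trace}.
Each walk now has rows in $[T]$ and weight $\prod_i w'_{r_i}(a_i,a_{i+1})\in[-1,1]$.
The walks that are not even contribute at most $\eps(kT)^{\ell}=\ell^{\ell}$ in expectation.

Put two even walks in the same class if one is obtained from the other by permuting the names of the rows.
Consider a class whose walks have $m$ distinct rows.
As before, each row is visited at least twice and $m\leq\ell/2$.
Keep only the factors of the weight that come from the first two visits to each row, and sum over the names of the $m$ rows independently.
By Cauchy-Schwarz and Lemma~\ref{lem:pattern}, each row gives a sum of the form $\sum_r|w'_r(a,b)w'_r(a',b')|\leq 49\ell$.
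So the class has total weight at most $(49\ell)^m\leq 7^{\ell}\ell^m$.

On the other hand, the class contains at least $\ell^m$ walks whose rows all lie in $[3\ell/2]$.
The total weight of all classes is thus at most $7^{\ell}$ times the number of even walks on $k+3\ell/2\leq 2\ell$ vertices.
By Lemma~\ref{lem:walks}, this is at most $(7\cdot 512\ell)^{\ell}=(3584\ell)^{\ell}$.

It follows that $\E\tr(M_S^{\ell})\leq 2(3584\ell)^{\ell}$.
By Markov's inequality and the union bound, except with probability $2^{1-\ell/2}$, every $S$ has $\|M_S\|_2\leq 7168\ell$ and therefore $\|H_S\|_2\leq 8000\ell$.
\end{proof}

\end{document}
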